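# Federated Learning with Partial Computation and Two-Way Compression: Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) can save resources by computing at only some clients, compressing the uplink, and compressing the downlink. The FlexFL algorithm of Wang, Perazzone, Ji, and Chan combines these three controls. Its convergence bound requires bounded data heterogeneity, does not improve with the number of clients $N$, and leaves the compression errors unresolved. We propose *DyadFL*, which uses the same three controls with client-dependent rates and arbitrary independent contractive compressors. Assuming only smooth local losses and bounded gradient variance, we prove a bound in which every computation and uplink term decreases with $N$, even for biased compressors such as top-$k$. We also prove a lower bound for zero-respecting algorithms, including those that adapt their computation rates online. Apart from an exponentially decaying warm-up term, the two bounds differ by at most a factor $O(\log^2N)$. For clients with equal rates, they agree up to absolute constants outside one explicit low-noise regime.

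## I. Introduction

In FL, many clients train a common model without sharing their data. Their devices and links are often limited, so a practical algorithm must work with a prescribed amount of computation and communication.

Wang et al. [1] studied three controls together. In their algorithm FlexFL, client $n$ computes a gradient in slot $t$ with probability $q_t^n$. The clients and the server compress their messages and keep residuals $e_t^n$ and $r_t$. Let $L$ be the smoothness constant, $\Delta$ the initial optimality gap, $\sigma^2$ the gradient variance, and $\zeta$ a uniform bound on the distance between local and global gradients. If $\frac1N\sum_n1/q_t^n\le p$ and the learning rate satisfies $\eta\le1/(4Lp)$, their main theorem gives

$$
\begin{aligned}
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le{}&\frac{4\Delta}{\eta T}+\frac{4L^2}{T}\sum_{t<T}\mathbb E\Big[\|r_t\|^2+\frac1N\sum_n\|e_t^n\|^2\Big]\\
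&+\frac{4\eta L(\zeta^2+\sigma^2)}{NT}\sum_{t<T}\sum_n\mathbb E\Big[\frac1{q_t^n}\Big].
\end{aligned}\tag{1}
$$

Later work removed $\zeta$ and gained a speedup in $N$ for various subsets of the controls. This leaves a basic question: *What is the smallest error attainable with given computation, uplink, and downlink rates?*

There are three obstacles. *1)* The errors of biased compressors need not cancel across clients. *2)* Recursive variance reduction accumulates noise when individual sample gradients are not Lipschitz. *3)* Clients with different rates need different update frequencies.

DyadFL addresses them by making each uplink message exactly unbiased and letting each client track its gradient on its own set of dyadic time scales. To preview the result, suppose that all clients have computation rate $q$ and uplink contraction parameter $\delta$, and that the downlink has parameter $\delta_0$. Put $s:=\sigma^2/(Nq\varepsilon^2)$ and

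$$
\Pi:=s+\sqrt{\frac s\delta}+\frac1{q\sqrt N}+\frac1{\delta\sqrt N}+\frac1{\delta_0}.\tag{2}
$$

Reaching $\mathbb E\|\nabla f\|^2\le\varepsilon^2$ then takes $\Theta(L\Delta\Pi/\varepsilon^2)$ slots, apart from a warm-up cost and a logarithmic factor in one regime. Corollary 1 makes this precise.

Our contributions are the following.

1. We turn any contractive compressor into an unbiased one that still transmits a single output of the original compressor (Lemma 1).
2. We prove a convergence bound for DyadFL with no bounded-heterogeneity assumption and no residual terms (Theorem 1).
3. We choose its control parameters in closed form (Theorem 2). The leading error term depends on $\frac1N\sum_nq_n^{-1/2}$, which can be far smaller than the factor $(\frac1N\sum_nq_n^{-1})^{1/2}$ obtained from (1).
4. We prove a lower bound for arbitrary client-dependent rates (Theorem 3).

## II. Related Works

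Control variates remove the heterogeneity assumption under client sampling [2], [3]. EF21 and its momentum version do so under biased compression [4], [5]. NEOLITHIC [6] compresses in both directions. The closest recent upper bound for heterogeneous stochastic problems is that of M4 [10].

The table gives the number of slots divided by $L\Delta/\varepsilon^2$, for equal rates and without start-up costs. M4 is shown under plain smoothness; additional structure improves its downlink term.

| Method | Setting | Order of the factor |
|---|---|---|
| FlexFL [1] | bounded $\zeta$, residuals ignored | $Ns+\zeta^2/(q\varepsilon^2)+1/q$ |
| SCAFFOLD-M [3] | $\delta=\delta_0=1$ | $s+1/(qN^{1/3})+1$ |
| EF21-SGDM [5] | $q=\delta_0=1$ | $s+\sqrt{Ns/\delta}+1/\delta$ |
| NEOLITHIC [6] | $q=1$, $\delta_0=\delta$, bounded $\zeta$ | $s+1/\delta$, up to logarithms |
| M4 [10] | $q=1$, random sparsification | $s+(s/\delta^2)^{1/3}+1/(\delta\sqrt N)+1/\delta_0$ |

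In each of the last four settings, DyadFL attains (2) with no logarithmic loss. In particular, it replaces $N^{1/3}$ in [3] by $N^{1/2}$. It also replaces the mixed term of M4 by $\sqrt{s/\delta}$, which is smaller whenever $s<1/\delta$; otherwise $s$ dominates both.

SCAFCOM [7] combines sampling and biased uplink compression, with a term of order $1/(q\delta)$. Its inactive clients are silent, so the comparison at equal expected traffic uses $q\delta$ in place of $\delta$ in (2). Our uplink term is then $1/(q\delta\sqrt N)$. MARINA and DASHA-PP [8], [9] obtain $\sqrt N$ gains for unbiased compressors, using exact gradients or smoothness of the sample gradients. The uplink lower bound $1/\delta$ in [6] allows dependent compressors. We assume independence, which holds for every deterministic compressor.

Our construction builds on several known ideas. Horváth and Richtárik [11] remove bias by adding a second, unbiased compressor. Zukerman et al. [12] apply multilevel Monte Carlo to a hierarchy of compressors. Lemma 1 applies the single-term estimator of Rhee and Glynn [13] to a damped version of the repeated compression in [6]. The damping is what yields a sharp variance bound for an arbitrary compressor. Nested gradient differences appear in [14], and a binary-tree version appears in [15]. The downlink update and the virtual sequence in our proof are as in [1].

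The lower bound uses zero chains [16], randomly hidden coordinates [17], and alternating ownership of links [6]. Mixed and downlink terms of our type were obtained for random sparsification, in related timing models, in [18], [19]. Peng et al. [20] proved the $\sqrt N$ finite-sum lower bound under individual smoothness for all randomized algorithms. Thus the necessity of $1/(q\sqrt N)$ at equal rates is already known.

## III. Federated Learning and DyadFL

### A. Federated Learning Objective

The goal is to find an approximate stationary point of

$$
f(x):=\frac1N\sum_{n=1}^NF_n(x),\qquad x\in\mathbb R^d,
$$

where client $n$ accesses $F_n$ through stochastic gradients $g_n$. Each time slot has three phases.

1. Client $n$ is active with probability $q_n\in(0,1]$. An active client may draw two stochastic gradients.
2. Each client may send one output of its compressor $\mathcal C_n$.
3. The server may broadcast one output of its compressor $\mathcal C_0$.

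Splitting each slot in two gives one gradient per active slot, as in [1], at the same average rate. A sender may also evaluate its compressor locally, but it decides before each call whether that call's output will be transmitted.

**Assumption 1.** For all $x,y$, the following hold.

- *Smoothness:* $\|\nabla F_n(x)-\nabla F_n(y)\|\le L\|x-y\|$ for all $n$, and $f(x_0)-\inf f\le\Delta$.
- *Gradient noise:* $\mathbb Eg_n(x)=\nabla F_n(x)$ and $\mathbb E\|g_n(x)-\nabla F_n(x)\|^2\le\sigma^2$ for all $n$.
- *Contraction:* $\mathbb E\|\mathcal C_n(x)-x\|^2\le(1-\delta_n)\|x\|^2$ with $\delta_n\in(0,1]$, for $n=0,\dots,N$.

Every gradient or compressor call uses fresh independent randomness.

Top-$k$ has $\delta_n=k/d$. Infrequent communication is also covered, since transmitting with probability $p$ and otherwise outputting zero changes $\delta_n$ to $p\delta_n$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

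### B. DyadFL Algorithm

*1) Unbiased Client-to-Server Messages:* Let $\mathcal C$ have contraction parameter $\delta$. Fix $\theta\in(0,1)$ and put $\pi:=\theta\delta$. Given $v$, define

$$
p_0=v,\qquad o_i=\mathcal C(p_i),\qquad p_{i+1}=\frac{p_i-\theta o_i}{1-\pi}.
$$

The client first draws an independent index $\iota\ge0$ with $\Pr(\iota=i)=\pi(1-\pi)^i$. It computes $o_0,\dots,o_{\iota-1}$ locally and transmits only $o_\iota$. The receiver forms $\mathcal Q(v):=o_\iota/\delta$ and does not need to know $\iota$.

**Lemma 1.** *For every $v$,*

$$
\mathbb E\mathcal Q(v)=v,\qquad\mathbb E\|\mathcal Q(v)-v\|^2\le\frac{1-\delta}{(1-\theta)\delta}\|v\|^2.
$$

*Proof.* For all vectors $p,o$,

$$
\|p-\theta o\|^2=(1-\theta)\|p\|^2+\theta\|p-o\|^2-\theta(1-\theta)\|o\|^2.
$$

Put $Z_i:=(1-\pi)^i\mathbb E\|p_i\|^2$ and $Y_i:=(1-\pi)^i\mathbb E\|o_i\|^2$. The identity and contraction give

$$
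Z_{i+1}\le Z_i-\frac{\theta(1-\theta)}{1-\pi}Y_i.
$$

Hence $Z_i\le\|v\|^2$ for all $i$, and summing gives

$$
\mathbb E\|\mathcal Q(v)\|^2=\frac\pi{\delta^2}\sum_{i\ge0}Y_i\le\frac{1-\theta\delta}{(1-\theta)\delta}\|v\|^2.
$$

The mean telescopes:

$$
\mathbb E\mathcal Q(v)=\sum_{i\ge0}\theta(1-\pi)^i\mathbb Eo_i=\sum_{i\ge0}\big[(1-\pi)^i\mathbb Ep_i-(1-\pi)^{i+1}\mathbb Ep_{i+1}\big]=v,
$$

because $(1-\pi)^i\|\mathbb Ep_i\|\le(1-\pi)^{i/2}\|v\|\to0$. Subtracting $\|v\|^2$ from the second moment completes the proof. ∎

It is standard that an unbiased compressor with relative variance $1/\delta-1$ becomes $\delta$-contractive after scaling [4]. Lemma 1 gives the converse, with arbitrarily small loss as $\theta\to0$.

From now on, $\mathcal Q_n$ is built from $\mathcal C_n$ with $\theta=1/2$. Its relative variance is at most $2/\delta_n$, and it makes $2/\delta_n$ compressor calls on average.

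*2) Local Computation at Clients:* A client's work is divided into *jobs*. A job estimates the mean $\mu$ of a random vector of one of two types:

$$
\text{difference job: }\ g_n(z)-g_n(z'),\qquad\text{refresh job: }\ g_n(z)-c.
$$

The two gradients in a difference use independent samples.

A job of size $m$ first uses $m$ computing slots. In the $i$th of them, the client draws $I_i\sim\mathrm{Bernoulli}(q_n)$, and draws a sample $d_i$ of the random vector only if $I_i=1$. The job then uses $m$ sending slots, each with an independent call $\mathcal Q_n^{(i)}$. Its result, known to both ends, is

$$
\hat v:=\frac1m\sum_{i=1}^m\mathcal Q_n^{(i)}(v),\qquad\text{where }v:=\frac1{mq_n}\sum_{i=1}^mI_id_i.\tag{3}
$$

A refresh job needs $c$ only when $v$ is formed.

*3) Multiple Time Scales:* Client $n$ has two integer control parameters, a base period $h_n\ge4/\delta_0$ and a warm-up count $R_n\ge0$. We omit the index $n$ when discussing one client. Define

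$$
\tau:=\Big\lceil\frac1q+\frac2\delta\Big\rceil,\qquad P_j:=2^jh,\qquad J:=\min\{j\ge0:P_j\ge80\tau\}.
$$

For each level $j=0,\dots,J$, put

$$
w_j:=\frac1{16}\Big(2^{-j/2}+2^{-(J-j)/2}+\frac1{J+1}\Big),\qquad m_j:=\lceil w_jP_j\rceil.\tag{4}
$$

Window $k\in\mathbb Z$ of level $j$ consists of the slots in $[kP_j,(k+1)P_j)$. We reserve $m_j$ slots of every such window for level $j$, with no slot reserved twice. This is possible because

$$
\sum_j\frac{m_j}{P_j}\le\sum_jw_j+\frac2h\le1.
$$

Indeed, if the levels are treated in increasing order, lower levels occupy $\sum_{i<j}m_iP_j/P_i\le P_j-m_j$ slots of each level-$j$ window.

Set $x_t:=x_0$ for $t<0$, and define the anchors $z_{j,k}:=x_{(k-2)P_j}$. For $k\ge0$, job $(j,k)$ has size $m_j$. It computes in the reserved slots of window $k-2$ and sends in those of window $k-1$. Its result $\hat v_{j,k}$ is used in window $k$.

- For $j<J$, it is a difference job with $z=z_{j,k}$ and $z'=z_{j+1,\lfloor k/2\rfloor}$. The second anchor precedes the first by $2P_j$ or $3P_j$ slots.
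- For $j=J$, it is a refresh job with $z=z_{J,k}$ and $c=c_{k-1}$. Both ends then set $c_k:=c_{k-1}+\hat v_{J,k}$.

The vector $c_{k-1}$ is available at the end of window $k-2$, as required. Each slot serves at most one computing job and one sending job.

*4) Server-to-Client Communication:* The server adds the current results of all levels, takes a gradient step, and broadcasts it with error feedback.

> **Algorithm 1: DyadFL**
>
> 1. *Warm-up.* Before slot $-2P_J$, each client starts from $c=0$ and runs $R$ consecutive refresh jobs of size $5\tau$ at $x_0$, setting $c\leftarrow c+\hat v$ after each. The outcome is $c_{-1}$.
> 2. From slot $-2P_J$ on, each client runs its jobs $(j,k)$.
> 3. Set $r_0=0$. For $t=0,\dots,T-1$:
>    - For each client $n$, the server forms $\hat g_t^n=c_{\lfloor t/P_J\rfloor}+\sum_{j<J}\hat v_{j,\lfloor t/P_j\rfloor}$.
>    - It sets $G_t=\frac1N\sum_n\hat g_t^n$ and broadcasts $u_t=\mathcal C_0(r_t-\eta G_t)$.
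>    - It sets $r_{t+1}=r_t-\eta G_t-u_t$, and all parties set $x_{t+1}=x_t+u_t$.

### C. Convergence Analysis

Define

$$
\kappa_n^2:=\tau_n^2+\frac{(J_n+1)^3}{q_n\delta_n},\qquad H:=\frac1N\sum_nh_n+\frac1N\Big(\sum_n\kappa_n^2\Big)^{1/2}.
$$

The following bound is proved in Appendix A.

**Theorem 1.** *There is an absolute constant $c_*>0$ such that, under Assumption 1 and for $0<\eta\le c_*/(LH)$, Algorithm 1 satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\lesssim\frac\Delta{\eta T}+\frac{\sigma^2}{N^2}\sum_n\Big(\frac1{q_nh_n}+\frac1{q_n\delta_nh_n^2}\Big)+\frac1{N^2}\sum_n4^{-R_n}\|\nabla F_n(x_0)\|^2.\tag{5}
$$

Data heterogeneity enters only through the gradients at $x_0$, and the warm-up suppresses these geometrically. The learning rate is limited by the *average* base period. A slow client can therefore average its noise over a long period without forcing the others to wait.

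## IV. Control Decisions

### A. Problem Formulation

Given the rates and the horizon $T$, we choose $h_n$, $R_n$, and $\eta$ to make (5) small. A longer period reduces a client's noise but also reduces the admissible learning rate. The outcome is expressed through

$$
A_n:=\sqrt{\frac{L\Delta\sigma^2}{Nq_nT}},\qquad B_n:=\Big(\frac{L\Delta\sigma}{\sqrt{Nq_n\delta_n}\,T}\Big)^{2/3},\qquad D_n:=\frac{L\Delta}{\sqrt N\,T}\Big(\frac1{q_n}+\frac1{\delta_n}\Big),
$$

$$
\Lambda_n:=\frac{L\Delta\,\ell_n^{3/2}}{\sqrt{Nq_n\delta_n}\,T},\qquad\ell_n:=\log_2\Big(2+\min\Big\{\sqrt N,\frac{\delta_0}{\max\{q_n,\delta_n\}}\Big\}\Big).
$$

We consider horizons satisfying

$$
T\ge\max_n\max\Big\{\tau_n,\ \frac1{\delta_0},\ \frac{\sigma^2}{Nq_nL\Delta}\Big\}.\tag{6}
$$

This condition does not depend on the target accuracy. Since $B_n=A_n^{2/3}(L\Delta/(\delta_nT))^{1/3}$, it implies $A_n,B_n\le L\Delta$.

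### B. Closed-Form Decisions

**Theorem 2.** *Suppose that Assumption 1 and (6) hold. Choose*

$$
h_n=\Big\lceil\frac4{\delta_0}+\frac{\tau_n}{\sqrt N}+\frac{T(A_n+B_n)}{L\Delta}\Big\rceil,\qquad R_n=\Big\lceil\frac T{\tau_n}\Big\rceil,\qquad\eta=\frac{c_*}{LH}.
$$

*Then Algorithm 1 uses $O(T)$ slots, including the warm-up, and*

$$
\begin{aligned}
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\lesssim{}&\frac1N\sum_n(A_n+B_n)+\Big(\frac1N\sum_n(D_n^2+\Lambda_n^2)\Big)^{1/2}+\frac{L\Delta}{\delta_0T}\\
&+\frac1{N^2}\sum_n4^{-T/\tau_n}\|\nabla F_n(x_0)\|^2.
\end{aligned}\tag{7}
$$

*Proof.* By (6), $h_n\lesssim T$. A client uses $10\tau R+2P_J$ slots before time zero, and $P_J\le\max\{h,160\tau\}$. The total number of slots is therefore $O(T)$.

The choice of $h_n$ gives $\sigma^2/(Nq_nh_n)\le A_n$ and $\sigma^2/(Nq_n\delta_nh_n^2)\le B_n$. This bounds the second term of (5).

The first term of (5) is $L\Delta H/(c_*T)$. Its contribution from $\frac1N\sum_nh_n$ is at most a constant times

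$$
\frac{L\Delta}{\delta_0T}+\frac1N\sum_n(A_n+B_n+D_n).
$$

For the contribution from $\kappa_n$, fix a client and let $a:=\max\{q,\delta\}$ and $b:=\min\{q,\delta\}$. Since $\tau\le4/b$,

$$
\frac\tau h\le\min\{\sqrt N,\delta_0\tau\}\le\frac{4a}b\min\Big\{\sqrt N,\frac{\delta_0}a\Big\}.
$$

Thus $J+1\lesssim\ell+\log(a/b)$. Moreover, $\log^3(a/b)/(ab)\lesssim b^{-2}\le\tau^2$. It follows that $\kappa^2\lesssim\tau^2+\ell^3/(q\delta)$, which gives the second term of (7). ∎

### C. Analysis of Optimality

Take $x_0=0$. A party *knows* a coordinate once that coordinate is nonzero in a gradient it has drawn or a message it has received. An algorithm is *zero-respecting* if each party's query points and compressor inputs are supported on coordinates it knows, and the output $\hat x$ is supported on coordinates that some party knows. This is the usual class for lower bounds with compression [6].

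We now let the algorithm decide adaptively when clients are active. The only restriction is that client $n$ is active in at most $q_nT$ slots in expectation. This includes online choices of $q_t^n$ under a time-averaged budget. The next result is proved in Appendix B.

**Theorem 3.** *Let $N\ge2$, let (6) hold, and let $\mathcal S$ be a nonempty set of clients. There are a dimension, losses, stochastic gradients, and compressors satisfying Assumption 1 on which every zero-respecting algorithm with $T$ slots and these budgets has*

$$
\mathbb E\|\nabla f(\hat x)\|^2\gtrsim\frac{|\mathcal S|}N\Big(\min_{n\in\mathcal S}A_n+\min_{n\in\mathcal S}B_n\Big)+\sqrt{\frac{|\mathcal S|}N}\min_{n\in\mathcal S}D_n+\frac{L\Delta}{\delta_0T}.\tag{8}
$$

DyadFL, with a uniformly random iterate as output, is zero-respecting on these instances.

**Corollary 1.** *Let $N\ge2$.*

*(a) Suppose that $q_n=q$, $\delta_n=\delta$ for all $n\ge1$, and $\varepsilon^2\le L\Delta$. With $\Pi$ from (2), DyadFL reaches $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ within*

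$$
O\Big(\frac{L\Delta}{\varepsilon^2}\Big[\Pi+\frac{\ell^{3/2}}{\sqrt{Nq\delta}}\Big]+\tau\log\Big(2+\frac{\max_n\|\nabla F_n(x_0)\|}\varepsilon\Big)\Big)
$$

*slots. The bracket is $O(\Pi)$ if $\sigma\ge\ell^{3/2}\varepsilon$ or $\delta_0\le\max\{q,\delta\}$. Conversely, a zero-respecting algorithm that guarantees this accuracy at a horizon satisfying (6) needs $T\gtrsim L\Delta\Pi/\varepsilon^2$.*

*(b) For arbitrary rates, the first line on the right of (7) is within a factor $O(\log^2N)$ of the largest bound (8). If there are only $K$ distinct pairs $(q_n,\delta_n)$ and $\delta_0\le\max\{q_n,\delta_n\}$ for all $n$, the factor is $O(K)$.*

*Proof.* For (a), solve (7), and (8) with $|\mathcal S|=N$, for $T$. The stated upper bound on $T$ satisfies (6). If $\sigma\ge\ell^{3/2}\varepsilon$, the extra term is at most $\sqrt{s/\delta}$. If $\delta_0\le\max\{q,\delta\}$, then $\ell\le2$, and we use $2/\sqrt{q\delta}\le1/q+1/\delta$.

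For (b), every sequence $a_1\ge\dots\ge a_N\ge0$ satisfies

$$
\frac1N\sum_ka_k\le(1+\ln N)\max_k\frac{ka_k}N.
$$

Apply this to the sorted values of $A_n$, $B_n$, and $D_n^2$, and use $\Lambda_n\le\ell_n^{3/2}D_n$ with $\ell_n\lesssim\log N$. For the last claim, apply (8) to each of the $K$ groups of clients. ∎

*Insights:* Let $\bar Q:=\frac1N\sum_n1/q_n$. For any FlexFL schedule with the same computation budgets, Jensen's inequality shows that the right side of (1) is at least of order

$$
\sqrt{\frac{L\Delta(\sigma^2+\zeta^2)\bar Q}T}+\frac{L\Delta\bar Q}T,
$$

even when all residuals vanish. The leading term of (7) improves this in three ways. *1)* It contains no $\zeta$. *2)* It gains a factor $\sqrt N$. *3)* It replaces $\sqrt{\bar Q}$ by the smaller mean $\frac1N\sum_nq_n^{-1/2}$.

For example, if one client has $q_n=N^{-2}$ and all others have $q_n=1$, this mean is at most $2$, while $\sqrt{\bar Q}\ge\sqrt N$. The analogue of $\bar Q$ governs the optimal noise term when only $f$ is assumed smooth [21]. Our gain uses the smoothness of every $F_n$, which [1] also assumes.

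## V. Conclusion

We have characterized how computation, uplink, and downlink rates limit nonconvex FL. The characterization holds up to constants in the cases of Corollary 1, and up to $O(\log^2N)$ in general, apart from the warm-up term.

The guarantee is for a new algorithm that uses the controls of FlexFL. It needs extra local compressor calls, its tuning uses $L$, $\Delta$, and $\sigma$, and it does not exploit time-varying resource prices. We have not evaluated it experimentally. The lower bound concerns zero-respecting algorithms and is a worst case over compressors and data heterogeneity. Whether the remaining logarithms are necessary is open.

## Appendix A: Proof of Theorem 1

Set $G_t=r_t=0$ for $t<0$. Sums over $t$ run from $0$ to $T-1$. Define

$$
\mathcal G:=\sum_t\mathbb E\|G_t\|^2,\qquad\mathcal E:=\sum_t\mathbb E\|G_t-\nabla f(x_t)\|^2.
$$

The virtual sequence $y_t:=x_t+r_t$ satisfies $y_{t+1}=y_t-\eta G_t$.

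*1) Error of One Job:* Fix the inputs $z,z',c$ of a job of size $m$, and let $\xi:=\hat v-\mu$. Each $d_i$ has variance at most $2\sigma^2$. By (3) and Lemma 1, $\mathbb E\xi=0$ and

$$
\mathbb E\|v-\mu\|^2\le\frac{\|\mu\|^2+2\sigma^2}{qm},\qquad\mathbb E\|\hat v-v\|^2\le\frac2{\delta m}\big(\|\mu\|^2+\mathbb E\|v-\mu\|^2\big).
$$

These two errors are orthogonal, so

$$
\mathbb E\|\xi\|^2\le\alpha(m)\|\mu\|^2+\beta(m),\tag{9}
$$

where

$$
\alpha(m):=\frac\tau m+\frac2{q\delta m^2},\qquad\beta(m):=\frac{2\sigma^2}{qm}\Big(1+\frac2{\delta m}\Big).
$$

Since $2/(q\delta)\le\tau^2/4$, we have $\alpha(m)\le5\tau/(4m)\le1/4$ whenever $m\ge5\tau$. This applies to the warm-up jobs and to level $J$, because $m_J\ge P_J/16\ge5\tau$.

*2) Orthogonality of Different Jobs:* Order the jobs of all clients by the start of their computing windows, breaking ties in a fixed way. Warm-up jobs are placed according to their first slots. This order is deterministic, and each job has its own independent randomness.

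An anchor $x_a$ depends only on the server's compressor randomness and on jobs completed before slot $a$. The input $c$ of a refresh job depends only on earlier jobs and the server's randomness. Therefore, conditioning on all server randomness and on all randomness of earlier jobs fixes the current job's inputs and leaves its own randomness independent.

Consequently, (9) holds conditionally, and the job errors form a martingale difference sequence. Induction in the same order shows that all second moments are finite. Errors of distinct jobs are thus orthogonal.

Write $\xi_{j,k}$ for the error of job $(j,k)$. Then $c_k=\nabla F_n(z_{J,k})+\xi_{J,k}$. The means of the difference jobs telescope, giving

$$
\hat g_t^n=\nabla F_n(z_{0,\lfloor t/h\rfloor})+\sum_{j=0}^J\xi_{j,\lfloor t/P_j\rfloor}.\tag{10}
$$

*3) Movement of the Model:* Put $\lambda:=1-\delta_0/2\ge\sqrt{1-\delta_0}$. Contraction and Minkowski's inequality give

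$$
(\mathbb E\|r_{t+1}\|^2)^{1/2}\le\lambda\big[(\mathbb E\|r_t\|^2)^{1/2}+\eta(\mathbb E\|G_t\|^2)^{1/2}\big].
$$

Unrolling and applying the Cauchy–Schwarz inequality, we get

$$
\mathbb E\|r_t\|^2\le\frac{2\eta^2}{\delta_0}\sum_{i<t}\lambda^{t-i}\mathbb E\|G_i\|^2.
$$

Let $P\ge4/\delta_0$ be an integer. Then $\lambda^P\le e^{-2}$, so $\sum_{k:kP>i}\lambda^{kP-i}\le2$ for every $i$. Hence

$$
\sum_t\mathbb E\|r_t\|^2\le\frac{4\eta^2\mathcal G}{\delta_0^2},\qquad\sum_{k:kP\le T}\mathbb E\|r_{kP}\|^2\le P\eta^2\mathcal G.\tag{11}
$$

For $a\le t$, we have

$$
x_t-x_a=-\eta\sum_{i=a}^{t-1}G_i-r_t+r_a.\tag{12}
$$

Bounding the square of these three terms by three times the sum of their squares, and using (11), yields

$$
\sum_{k:kP\le T}\mathbb E\|x_{kP}-x_{(k-1)P}\|^2\le9P\eta^2\mathcal G.\tag{13}
$$

*4) Total Job Error of One Client:* First let $j<J$. The difference between the two anchors of job $(j,k)$ is a sum of at most three increments from (13) with $P=P_j$. Each increment occurs for at most three values of $k$, and each job is used in at most $P_j$ slots. By smoothness and (9),

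$$
\sum_t\mathbb E\|\xi_{j,\lfloor t/P_j\rfloor}\|^2\le81\alpha(m_j)P_j^2L^2\eta^2\mathcal G+T\beta(m_j).\tag{14}
$$

For level $J$, set $\xi_{J,-1}:=c_{-1}-\nabla F_n(x_0)$ and $V_k:=\mathbb E\|\xi_{J,k}\|^2$. Applying (9) to each warm-up job gives

$$
V_{-1}\le W+\tfrac43\beta(5\tau),\qquad W:=4^{-R}\|\nabla F_n(x_0)\|^2.
$$

The mean of job $(J,k)$ is $\nabla F_n(z_{J,k})-\nabla F_n(z_{J,k-1})-\xi_{J,k-1}$. With $X_k:=\mathbb E\|z_{J,k}-z_{J,k-1}\|^2$, this implies

$$
V_k\le2\alpha(m_J)(V_{k-1}+L^2X_k)+\beta(m_J).
$$

Here $2\alpha(m_J)\le1/2$, and

$$
\alpha(m_J)\beta(5\tau)\le\frac{5\tau}{4m_J}\cdot\frac{12\sigma^2}{25q\tau}\le\frac3{10}\beta(m_J).
$$

Unrolling the recursion therefore gives, for $k\ge0$,

$$
V_k\le W+3\beta(m_J)+2\alpha(m_J)L^2\sum_{i=0}^k2^{-(k-i)}X_i.
$$

By (13),

$$
\sum_tV_{\lfloor t/P_J\rfloor}\le36\alpha(m_J)P_J^2L^2\eta^2\mathcal G+3T\beta(m_J)+TW.\tag{15}
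$$

We now sum over the levels. The first term of $w_j$ in (4) gives $m_j\ge2^{j/2}h/16$, so $\sum_j\beta(m_j)\lesssim\beta(h)$. The second and third terms give

$$
\sum_j\alpha(m_j)P_j^2\le\sum_j\Big(\frac{\tau P_j}{w_j}+\frac2{q\delta w_j^2}\Big)\lesssim\tau P_J+\frac{(J+1)^3}{q\delta}\lesssim h^2+\kappa^2,
$$

where we used $P_J\le\max\{h,160\tau\}$. Combining these estimates with (14) and (15),

$$
\sum_t\sum_{j=0}^J\mathbb E\|\xi_{j,\lfloor t/P_j\rfloor}\|^2\lesssim(h^2+\kappa^2)L^2\eta^2\mathcal G+T\big(\beta(h)+W\big).\tag{16}
$$

*5) Total Estimation Error:* The anchor in (10) is less than $3h$ slots old. By (11) and (12),

$$
\sum_t\mathbb E\|x_t-z_{0,\lfloor t/h\rfloor}\|^2\le3\Big(9h^2+\frac4{\delta_0^2}+h^2\Big)\eta^2\mathcal G\le31h^2\eta^2\mathcal G.
$$

Smoothness and Minkowski's inequality over the clients then give

$$
\sum_t\mathbb E\Big\|\frac1N\sum_n\nabla F_n(z^n_{0,\lfloor t/h_n\rfloor})-\nabla f(x_t)\Big\|^2\le31\Big(\frac1N\sum_nh_n\Big)^2L^2\eta^2\mathcal G.
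$$

By (10), the rest of $G_t-\nabla f(x_t)$ is $1/N$ times a sum of orthogonal job errors. Using (16) and $\sum_nh_n^2\le(\sum_nh_n)^2$, we conclude that

$$
\mathcal E\le C\big(L^2\eta^2H^2\mathcal G+T\mathcal N\big),\qquad\mathcal N:=\frac1{N^2}\sum_n\big(\beta_n(h_n)+W_n\big),\tag{17}
$$

for an absolute constant $C$.

*6) Descent:* Choose $c_*>0$ so that $(4C+1)c_*^2\le1/2$. Since $H\ge4/\delta_0$, we have $\eta L\le1/2$. Smoothness and the inequality $-2\langle a,G\rangle\le\|G-a\|^2-\|G\|^2$ give

$$
f(y_{t+1})\le f(y_t)-\frac\eta4\|G_t\|^2+\eta\|G_t-\nabla f(x_t)\|^2+\eta L^2\|r_t\|^2.
$$

Taking expectations, summing, and applying (11) and (17), we obtain

$$
\mathcal G\le\frac{4\Delta}\eta+4\mathcal E+L^2\eta^2H^2\mathcal G\le\frac{4\Delta}\eta+4CT\mathcal N+\frac{\mathcal G}2.
$$

Thus both $\mathcal G$ and $\mathcal E$ are $O(\Delta/\eta+T\mathcal N)$. Finally, $\sum_t\mathbb E\|\nabla f(x_t)\|^2\le2\mathcal G+2\mathcal E$, which proves (5). ∎

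## Appendix B: Proof of Theorem 3

It suffices to give one instance for each of the four terms in (8), and then take the instance with the largest term. In all instances, $\mathcal C_n(v)$ equals $v$ with probability $\delta_n$ and zero otherwise. In the first case we say that the message is *delivered*. Over $T$ slots, party $n$ has at most $\delta_nT$ deliveries in expectation.

*1) A Chain of Blocks:* Write $x=(x^1,\dots,x^K)$ with $x^i\in\mathbb R^b$, and let $e:=(1,\dots,1)/\sqrt b$. Fix two smooth scalar functions:

- $\Gamma$ is nonincreasing, equals $1$ on $(-\infty,1/16]$, and equals $0$ on $[1/4,\infty)$.
- $\phi(r)=r$ on $[0,2]$, $0\le\phi'\le1$, and $\phi$ is constant on $[3,\infty)$.

Put $\gamma(z):=\Gamma(\|z-e\|^2)$ and $\rho(z):=\phi(\|z\|)z/\|z\|$, with $\rho(0)=0$. Then $\|\rho\|\le3$ and $\|D\rho\|\le1$. The first two derivatives of $\gamma$ and $\rho$ have operator norms bounded independently of $b$.

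Given vectors $e_{n,i}\in\mathbb R^b$ with $\frac1N\sum_ne_{n,i}=e$ and $\|e_{n,i}\|\le U$, where $U\ge1$, define

$$
\tilde F_n(x):=\sum_{i=1}^K\Big[\tfrac12\|x^i\|^2-\gamma(x^{i-1})\big(3+\langle e_{n,i},\rho(x^i)\rangle\big)\Big],\qquad\gamma(x^0):=1.
$$

The gradient in block $i$ is

$$
x^i-\gamma(x^{i-1})D\rho(x^i)e_{n,i}-\big(3+\langle e_{n,i+1},\rho(x^{i+1})\rangle\big)\nabla\gamma(x^i),\tag{18}
$$

where the last term is absent for $i=K$. The average $\tilde f$ has the same form, with $e$ in place of $e_{n,i}$. Call a block *dense* if more than $b/2$ of its entries are nonzero. We need three properties.

**(i) Smoothness and gap.** Each summand of $\tilde F_n$ has Hessian norm $O(U)$, and each block occurs in at most two summands. So $\tilde F_n$ is $C_1U$-smooth for an absolute constant $C_1\ge1$. Also, $\tilde f(0)\le0$ and $\inf\tilde f\ge-6K$.

**(ii) If $x^K=0$, then $\|\nabla\tilde f(x)\|\ge1/4$.** Take the first $i$ with $\|x^i-e\|>1/4$. It exists because $x^K=0$, and it satisfies $\gamma(x^{i-1})=1$. If $\|x^i\|\le2$, block $i$ of $\nabla\tilde f$ equals $(1+a)(x^i-e)$ with $a\ge0$, because $\Gamma'\le0$ and $3+\langle e,\rho\rangle\ge0$. If $\|x^i\|>2$, then $\nabla\gamma(x^i)=0$, and this block has norm at least $2-1=1$.

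**(iii) New coordinates.** Suppose that $x^i$ is not dense and its $l$th entry is zero. Then the $l$th entry of (18) can be nonzero only if $(e_{n,i})_l\ne0$ and either $i=1$ or $x^{i-1}$ is dense. Indeed, a block $z$ that is not dense has $\|z-e\|^2\ge1/2$, so $\gamma(z)$ and $\nabla\gamma(z)$ vanish. Moreover, $D\rho(z)e_{n,i}$ is a linear combination of $z$ and $e_{n,i}$.

*2) Scaling:* For a number $Y\ge1$ chosen below, put

$$
K:=\lceil24Y\rceil+1,\qquad\nu^2:=\frac{L\Delta}{6C_1UK},\qquad\chi:=\frac{C_1U\nu}L,\qquad F_n(x):=\nu\chi\,\tilde F_n(x/\chi).
$$

By (i), each $F_n$ is $L$-smooth and the initial gap is at most $\Delta$.

In each instance we define a count $M\ge0$ such that no coordinate of block $K$ is known unless $M\ge(K-1)/2$. If $\mathbb EM\le6Y$, Markov's inequality gives $\Pr(\hat x^K=0)\ge1/2$. By (ii),

$$
\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{\nu^2}{32}\gtrsim\frac{L\Delta}{UY}.\tag{19}
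$$

*3) The Alternating Instance:* Let $k:=|\mathcal S|\le N/2$ and $b=1$. Let $\mathcal S_i$ be $\mathcal S$ for odd $i$ and its complement for even $i$. Set $e_{n,i}:=N/|\mathcal S_i|$ for $n\in\mathcal S_i$, and $e_{n,i}:=0$ otherwise. We may take $U=N/k$.

At a query $x$, the oracle multiplies the gradient coordinate following the last nonzero coordinate of $x$ by $I/p$, where $I\sim\mathrm{Bernoulli}(p)$. It uses the first coordinate if $x=0$, and changes nothing if $x^K\ne0$. Call the query *successful* if $I=1$.

By (18), the affected coordinate has magnitude at most $\nu U$. The oracle is therefore unbiased with variance at most $\sigma^2$ if we take $p=1$ or, when $\sigma>0$, $p=\min\{1,\nu^2U^2/\sigma^2\}$. The second choice gives

$$
kp\le\frac{NL\Delta}{Y\sigma^2}.\tag{20}
$$

By (iii), coordinate $i+1$ is first learned by a client in $\mathcal S_{i+1}$ that knows coordinate $i$. That client is outside $\mathcal S_i$, so it must have learned coordinate $i$ from a delivered broadcast. In particular, the server learns the coordinates in order.

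Let stage $a$ end when the server learns coordinate $2a-1$, with the next stage starting at that moment. Let $M$ count the completed stages. If coordinate $K$ is known, the server knows all earlier coordinates, so $M\ge(K-1)/2$.

Nobody knows coordinate $2a-1$ when stage $a$ starts, and nobody knows a later coordinate before it ends. During the stage, a client can learn coordinate $2a-1$ only if it belongs to $\mathcal S$ and makes a successful query.

Each completed stage therefore contains a successful query and a delivery from $\mathcal S$. Each completed stage after the first also contains a delivered broadcast. Hence

$$
\mathbb EM\le\min\Big\{2pT\sum_{n\in\mathcal S}q_n,\quad T\sum_{n\in\mathcal S}\delta_n,\quad1+\delta_0T\Big\}.\tag{21}
$$

We need one more estimate. Give each successful query of client $n\in\mathcal S$ the weight $\delta_n$. The expected total weight is at most $Z:=2pT\sum_{n\in\mathcal S}q_n\delta_n$. For any $z>0$, the expected number of stages with weight above $z$ is at most $Z/z$.

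Any other completed stage ends in a slot in which the clients that know the awaited coordinate have $\sum\delta_n\le z$. This condition is determined before the uplink phase. Given it, the stage ends in that slot with probability at most $z$. At most one stage ends per slot, so $\mathbb EM\le Z/z+zT$. Optimizing over $z$ gives

$$
\mathbb EM\le2T\Big(2p\sum_{n\in\mathcal S}q_n\delta_n\Big)^{1/2}.\tag{22}
$$

*4) The Block Instance:* Let $k:=|\mathcal S|\ge2$ and $b=k$, and index the entries of each block by $\mathcal S$. For $n\in\mathcal S$, let $e_{n,i}$ be $N/\sqrt k$ times the $n$th basis vector. Set $e_{n,i}:=0$ for the other clients. Then $U=N/\sqrt k$. All gradients are exact.

Let stage $i$ end when some client first knows more than $k/2$ coordinates of block $i$, and let $M$ count the completed stages. By (iii), no coordinate of block $i$ is known before stage $i-1$ ends. In particular, knowing a coordinate of block $K$ requires $M\ge K-1$.

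During stage $i$, only client $n$ can learn entry $n$ of block $i$ from a gradient, again by (iii). The client that ends the stage has therefore received at least $\lfloor k/2\rfloor\ge k/3$ entries of that block from the server. For each of these entries, its owner has drawn a gradient and had a message delivered during the stage. Counting, for each owner, the kind of event with the smaller expected budget gives

$$
\mathbb EM\le\frac{3T}k\sum_{n\in\mathcal S}\min\{2q_n,\delta_n\}\le6T\max_{n\in\mathcal S}\min\{q_n,\delta_n\}.\tag{23}
$$

*5) The Four Terms:* For the first two terms, we may assume $\sigma>0$. We may also assume $k\le N/2$, since passing to a subset of size $\min\{k,\lfloor N/2\rfloor\}\ge k/3$ does not decrease the minima. For these terms we use the alternating instance with the second choice of $p$. Every $Y$ below is at least $1$ by (6).

- **The term with $A_n$.** Take $Y=L\Delta/\min_{\mathcal S}A_n$, so that $Y^2=NL\Delta T\max_{\mathcal S}q_n/\sigma^2$. By (20) and (21), $\mathbb EM\le2Y$. Then (19) gives a lower bound of order $\frac kN\min_{\mathcal S}A_n$.

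- **The term with $B_n$.** Take $Y=L\Delta/\min_{\mathcal S}B_n$, so that $Y^3=NL\Delta T^2\max_{\mathcal S}(q_n\delta_n)/\sigma^2$. By (20) and (22), $\mathbb EM\le2\sqrt2\,Y$. Then (19) gives $\frac kN\min_{\mathcal S}B_n$.

- **The term with $D_n$.** Take $Y=T\max_{\mathcal S}\min\{q_n,\delta_n\}$. For $k\ge2$, use the block instance and (23). For $k=1$, use the alternating instance with $p=1$ and (21). In both cases, $U=N/\sqrt k$ and $\mathbb EM\le6Y$. Then (19) gives $\sqrt{k/N}\min_{\mathcal S}D_n$.

- **The downlink term.** Use the alternating instance with any set of $\lfloor N/2\rfloor$ clients, $p=1$, and $Y=\delta_0T$. Here $U\le3$, and $\mathbb EM\le2Y$ by (21). Then (19) gives $L\Delta/(\delta_0T)$.

This proves (8). ∎
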